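# The Second Narrowest Margin: Which Losses Maximise the Margin on a Given Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, a rapidly decaying loss drives the normalised regularised estimator to the maximum margin classifier. We ask what this convergence requires of the loss on one given sample. For $L^p$ penalties with $1<p<\infty$ and almost every separable sample in dimension at least three, we prove that a positive convex loss $\ell$ vanishing at infinity gives convergence if and only if $\ell(rt)/\ell(t)\to0$ for every $r$ larger than the ratio of the second smallest to the smallest margin of the maximum margin classifier. The exceptional null set does not depend on the loss. We also determine exactly the samples on which convergence forces the condition of Rosset, Zhu and Hastie. For the norm-constrained estimator, this last characterisation needs no convexity. For the penalised estimator, non-convex losses meet a further obstruction, namely jumps of the regularisation path.

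## Introduction

(Rosset et al., 2003) showed that a positive non-increasing loss $\ell$ maximises the margin on every separable sample, as the regularisation vanishes, provided that

$$\lim_{t\to\infty}\frac{\ell(rt)}{\ell(t)}=0\qquad\text{for all } r>1. \tag{1}$$

(Buet-Golfouse, 2021) studied the converse for convex, continuously differentiable losses and the ridge penalty. That work starts from convergence on a sample and concludes (1), although its last step lets the margins range over all values. For a single sample the implication can fail: Section 5 gives three points in the plane on which a loss with tail $1/t$ maximises the margin.

Related results mostly give sufficient conditions, or failures on specially built samples. Sufficient conditions are known for gradient descent (Soudry et al., 2018; Nacson et al., 2019) and for homogeneous networks (Wei et al., 2019). (Ji et al., 2020) proved that gradient descent and the regularisation path share their limit direction. They also constructed examples where this direction has a poor margin or does not exist. None of these results decides, for an arbitrary convex loss and the sample at hand, whether the margin is maximised.

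**Contributions.** We answer three questions.

- *Which convex losses maximise the margin on a given sample?* We attach a number $r_\ell$ to the loss and a number $\mu_\dagger$ to the sample. Unless an explicit exponential sum built from the sample has a zero, convergence holds if and only if $r_\ell\le\mu_\dagger$. For almost every sample in dimension at least three there is no zero, and $\mu_\dagger$ is the ratio of the two smallest margins (Theorem 4).
- *On which samples is (1) necessary?* Exactly on those with $\mu_\dagger=1$ and no such zero (Corollary 1). So a convex loss violating (1) fails on almost every sample with two or more support vectors in dimension at least three.
- *Is convexity needed for this converse?* It is not needed for the constrained estimator (Theorem 5). For the penalised estimator the answer depends on the sample. We settle it, up to borderline cases, when all points are support vectors (Theorem 6).

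**Setup and definitions.** For labels $y_i\in\{-1,1\}$ and a dictionary $h$, write $z_i=y_ih(\mathbf x_i)\in\mathbb R^d$, $i=1,\dots,n$. The sample is always separable, meaning that some $\beta$ has $z_i^T\beta>0$ for all $i$.

A *loss* is a non-increasing, right-continuous function $\ell:\mathbb R\to(0,\infty)$ with limit $0$ at $+\infty$. Hinge-type losses, which reach $0$, are already covered by (Rosset et al., 2003). Fix $1<p<\infty$, write $\|\cdot\|=\|\cdot\|_p$, and let $\beta_\lambda$ minimise

$$R(\beta)+\lambda\|\beta\|^p,\qquad R(\beta)=\frac1n\sum_{i=1}^n\ell(z_i^T\beta). \tag{2}$$

Minimisers exist because the objective is lower semicontinuous and coercive.

Let $w$ be the unique vector of least norm with $z_i^Tw\ge1$ for all $i$. The maximum margin classifier is $\beta_*=w/\|w\|$. We call $\ell$ *margin maximising on the sample* if $\beta_\lambda/\|\beta_\lambda\|\to\beta_*$ as $\lambda\to0$ for some choice of minimisers.

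The number attached to the loss is

$$r_\ell=\inf\{r>1:\ \ell(rt)/\ell(t)\to0 \text{ as } t\to\infty\}\in[1,\infty].$$

Condition (1) says that $r_\ell=1$.

To describe the sample, let $g$ be the gradient of $\log\|\cdot\|$ at $w$, so that $g^Tw=1$. Put

$$\mu_i=z_i^Tw\ge1,\qquad v_i=z_i-\mu_ig .$$

Thus $\mu_i$ is the margin of point $i$ relative to the smallest margin, and the *support vectors* are the points with $\mu_i=1$. We have $v_i^Tw=0$. For $p=2$, $v_i$ is the component of $z_i$ orthogonal to $\beta_*$.

**Definition 1.** A value $\mu$ taken by the $\mu_i$ is a *level*. It is *balanced* if $\sum_{i:\mu_i=\mu}v_i=0$. We denote by $\mu_\dagger$ the smallest unbalanced level, with $\mu_\dagger=\infty$ if there is none. A *resonance* is a zero $\xi\in[0,\infty)$ of

$$\Psi(\xi)=\sum_{i=1}^n\mu_i^{-1-\xi}v_i .$$

If $\mu_\dagger=\infty$ then $\Psi\equiv0$, so a sample without resonance has $\mu_\dagger<\infty$.

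Set $t_\lambda=\|\beta_\lambda\|/\|w\|$. We use four elementary facts.

- **(F1)** Both $g^T\beta$ and $\min_iz_i^T\beta$ are at most $\|\beta\|/\|w\|$, with equality only for non-negative multiples of $w$. This follows from Hölder's inequality and the definition of $w$.
- **(F2)** The vector $\beta_\lambda$ minimises $R$ on the ball of radius $\|\beta_\lambda\|$, and $\lambda\|\beta_\lambda\|^p\le\ell(0)$. Adding the optimality inequalities for two values of $\lambda$ shows that $t_\lambda$ is non-increasing in $\lambda$.
- **(F3)** As $\lambda\to0$, we have $\limsup R(\beta_\lambda)\le R(tw)\le\ell(t)$ for every $t>0$. Hence $R(\beta_\lambda)\to0$, so all margins $z_i^T\beta_\lambda$ and $t_\lambda$ tend to infinity.
- **(F4)** If $\ell$ is convex, it is strictly decreasing and (2) is strictly convex. Then $\beta_\lambda$ is unique and continuous in $\lambda$, so $t_\lambda$ takes all large values.

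## 1. The sufficient condition

We first recall the known result.

**Theorem 1** (Rosset et al., 2003, Theorem 2.1). *A loss with $r_\ell=1$ is margin maximising on every sample.*

The argument is short. If $\beta$ minimises $R$ among vectors of norm $t\|w\|$ and has smallest margin $s$, then $\ell(s)\le nR(tw)\le n\ell(t)$. By (1), $s/t\to1$ as $t\to\infty$, and (F1) and compactness give $\beta/t\to w$. This uses neither convexity nor the form of the penalty.

### 1.1. A condition adapted to the sample

For convex losses, balanced levels allow a weaker hypothesis.

**Theorem 2.** *A convex loss with $r_\ell\le\mu_\dagger$ is margin maximising on the sample.*

*Proof.* By Theorem 1 we may assume $\mu_\dagger>1$, so level $1$ is balanced. Put $t=t_\lambda$ and $s=g^T\beta_\lambda\le t$. By (F2),

$$\sum_i\big[\ell(z_i^T\beta_\lambda)-\ell(\mu_it)\big]\le0 .$$

On a balanced level $\mu$, the margins $z_i^T\beta_\lambda$ have mean $\mu s$. By Jensen's inequality, that level contributes at least $\ell(\mu s)-\ell(\mu t)\ge0$ to the sum. Each point on an unbalanced level contributes at least $-\ell(\mu_\dagger t)$. Therefore

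$$\ell(s)-\ell(t)\le n\,\ell(\mu_\dagger t). \tag{3}$$

If $\mu_\dagger=\infty$, the right side is $0$ and $s=t$.

Otherwise, suppose that $s\le\tau:=(1-\varepsilon)t$ along a sequence $\lambda\to0$, for some $\varepsilon\in(0,1)$. Let $r=\mu_\dagger/(1-\varepsilon)>r_\ell$. Convexity on $[\tau,r\tau]$ and (3) give

$$\frac{\varepsilon}{\mu_\dagger-1+\varepsilon}\big(\ell(\tau)-\ell(r\tau)\big)\le\ell(\tau)-\ell(t)\le n\,\ell(r\tau).$$

This contradicts $\ell(r\tau)/\ell(\tau)\to0$. Hence $s/t\to1$, and (F1) and compactness finish the proof. □

### 1.2. Every value of $r_\ell$ occurs

Fix $c>1$. Let $q$ be continuous, equal to $1$ on $(-\infty,1]$, equal to $e^{-k^2}$ on $[c^k,c^{k+1-1/(k+2)}]$ for $k\ge0$, and affine on the remaining intervals. Then $\ell(t)=\int_t^\infty q$ is a convex $C^1$ loss, and we claim that $r_\ell=c$.

If $r>c$ and $t$ is large, $[t,rt]$ contains a whole interval on which $q$ falls from $e^{-k^2}$ to $e^{-(k+1)^2}$. So $q(rt)/q(t)\to0$, and $\ell(rt)=r\int_t^\infty q(ru)\,du=o(\ell(t))$.

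If $1<r<r'<c$ and $k$ is large, $\ell$ is affine and positive on $[c^k,r'c^k]$. So $\ell(rc^k)\ge\frac{r'-r}{r'-1}\ell(c^k)$, which proves the claim.

## 2. The necessary condition

In this section the loss need not be convex or continuous. We assume only the following.

**(H)** *For all large $t$ there is a vector $\beta(t)$ that minimises $R$ among vectors of the same norm, and $\beta(t)/t\to w$ as $t\to\infty$.*

By (F2) and (F4), every convex margin maximising loss satisfies (H).

We work on a logarithmic scale. Put $f(x)=\ell(e^x)$, $b_i=\log\mu_i$ and $B=\max_ib_i$. Let $\sigma$ be the finite measure on $\mathbb R$ with $\sigma((x,\infty))=f(x)$. The *moment index* of the loss is

$$\xi_\ell=\sup\Big\{\xi\ge0:\int e^{\xi s}\,d\sigma(s)<\infty\Big\}\in[0,\infty].$$

**Theorem 3.** *Assume (H). If $\xi_\ell<\infty$, then $\xi_\ell$ is a resonance. If $\xi_\ell=\infty$, then $r_\ell\le\mu_\dagger$.*

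We first turn optimality into a convolution inequality for $\sigma$, and then test it against two families of weights. Recovering a tail from such a relation is the theme of Mercerian theorems (Drasin and Shea, 1976; Bingham et al., 1987, Chapter 5). Proposition 2 is in the spirit of Landau's theorem on the abscissa of convergence of the Laplace transform of a positive measure. The proofs do not rely on these results.

**Proposition 1.** *Assume (H). Let $V\in\mathbb R^d$, $a_i=v_i^TV/\mu_i$ and $\eta\in(0,1)$. There are $x_0\in\mathbb R$ and $c_1,\dots,c_n\in[-\eta,\eta]$ with the following property. Let $W\ge0$ be measurable, vanish on $(-\infty,x_0)$, and be bounded by a multiple of $e^{\zeta x}$ for some real $\zeta<\xi_\ell$. Then*

$$\int\sum_i(a_i-\eta)W_i(s)\,d\sigma(s)\le0,\qquad\text{where } W_i(s)=\int_0^1W(s-b_i-\theta c_i)\,d\theta. \tag{4}$$

*Proof.* Put $\tilde V=V-(g^TV)w$. Then $g^T\tilde V=0$ and $z_i^T\tilde V=\mu_ia_i$. Hence $\|w+\delta\tilde V\|=\|w\|(1+o(\delta))$ as $\delta\to0$, and the vector

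$$w_\delta=\frac{\|w\|}{\|w+\delta\tilde V\|}\,(w+\delta\tilde V)$$

satisfies $\log z_i^Tw_\delta=b_i+\delta a_i+o(\delta)$. Fix $\delta>0$ so small that, for all $i$,

$$\log z_i^Tw_\delta>b_i+\delta a_i-\delta\eta/2\qquad\text{and}\qquad c_i:=\delta(a_i-\eta)\in[-\eta,\eta].$$

Compare $\beta(e^x)$ with the positive multiple of $w_\delta$ of the same norm. For large $x$, the log-margins of the former are at most $x+b_i+\delta\eta/2$. Those of the latter are at least $x+b_i+\delta a_i-\delta\eta/2$. Since $f$ is non-increasing, optimality and a shift of $x$ give some $x_0$ with

$$\sum_i\big[f(x+b_i)-f(x+b_i+c_i)\big]\le0\qquad\text{for all }x\ge x_0 .$$

Multiply by $W(x)$ and integrate. For either sign of $c_i$, Tonelli's theorem gives

$$\int W(x)\big[f(x+b_i)-f(x+b_i+c_i)\big]dx=c_i\int W_i\,d\sigma,$$

which is finite by the assumptions on $W$. Dividing by $\delta$ gives (4). □

The first family of weights handles losses with a finite moment index.

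**Proposition 2.** *Under (H), if $\xi_\ell<\infty$ then $\Psi(\xi_\ell)=0$.*

*Proof.* Write $\xi=\xi_\ell$ and suppose that $\Psi(\xi)\ne0$. Choose $V$ with $\sum_ia_ie^{-\xi b_i}=\Psi(\xi)^TV=1$. Fix $\eta\in(0,1)$ so small that

$$\sum_i(a_i-\eta)e^{-\xi b_i}\kappa_i\ge\tfrac12\qquad\text{whenever all }|\log\kappa_i|\le\eta(\xi+B+1).$$

Take $x_0$ from Proposition 1. For $X>0$, use the weight

$$W(x)=\mathbf 1_{\{x\ge x_0\}}\exp\big(\xi x+\eta\min(x,2X-x)\big),$$

which is allowed with $\zeta=\xi-\eta$.

The function $\log W(x)-\xi x$ is $\eta$-Lipschitz on $[x_0,\infty)$. So for $s\ge x_1:=x_0+B+1$ we have $W_i(s)=e^{-\xi b_i}\kappa_iW(s)$ with $\kappa_i$ as above, and the integrand in (4) is at least $W(s)/2$. For $s<x_1$ the integrand is bounded uniformly in $X$, because $W(x)\le e^{(\xi+\eta)x}$.

As $\sigma$ is finite, (4) therefore bounds $\int_{[x_1,\infty)}W\,d\sigma$ independently of $X$. Letting $X\to\infty$, monotone convergence gives $\int e^{(\xi+\eta)s}d\sigma(s)<\infty$. This contradicts the definition of $\xi_\ell$. □

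When all moments are finite, we can use weights steep enough to isolate the first unbalanced level.

**Proposition 3.** *Under (H), if $\xi_\ell=\infty$ then $r_\ell\le\mu_\dagger$.*

*Proof.* We may assume $\mu_\dagger<\infty$. Put $b_\dagger=\log\mu_\dagger$. Choose $V$ so that the $a_i$ on level $\mu_\dagger$ sum to $1$. On each lower level they sum to $0$, since that level is balanced. Fix $\xi>0$ with

$$\sum_{i:\,b_i>b_\dagger}|a_i|\,e^{-\xi(b_i-b_\dagger)}\le\tfrac12 .$$

Fix $\varepsilon\in(0,1)$ and let $\chi(x)=\min(1,\max(x,0)/\varepsilon)$. For $\eta\in(0,\varepsilon)$ and $u\ge x_0(\eta)$, apply Proposition 1 to

$$W(x)=e^{\xi x}\chi(x-u).$$

Since $\chi$ is non-decreasing, $W(s-b_i)\le e^{-\xi(b_i-b_\dagger)}W(s-b_\dagger)$ whenever $b_i>b_\dagger$. Thus

$$\sum_ia_iW(s-b_i)\ge\tfrac12W(s-b_\dagger)\ge\tfrac12e^{\xi(s-b_\dagger)}\mathbf 1_{\{s>u+b_\dagger+\varepsilon\}}. \tag{5}$$

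Both $W_i(s)$ and $W(s-b_i)$ vanish for $s\le u-\varepsilon$. Moreover $W(x)\le e^{\xi x}$, and $|W'(x)|\le(\xi+1/\varepsilon)e^{\xi x}$ almost everywhere. Hence

$$\Big|\sum_i(a_i-\eta)W_i(s)-\sum_ia_iW(s-b_i)\Big|\le C\eta\,e^{\xi s}\mathbf 1_{\{s>u-\varepsilon\}}, \tag{6}$$

where $C$ does not depend on $\eta$, $u$ or $s$.

Let $I(u)=\int_{(u,\infty)}e^{\xi s}d\sigma(s)$, which is finite and positive. Combining (4), (5) and (6),

$$I(u+b_\dagger+\varepsilon)\le2Ce^{\xi b_\dagger}\,\eta\,I(u-\varepsilon)\qquad\text{for all }u\ge x_0(\eta).$$

As $\eta$ is arbitrary, $I(u+b)/I(u)\to0$ for $b=b_\dagger+2\varepsilon$.

Finally, $f(u+b)\le e^{-\xi(u+b)}I(u+b)$ and $f(u)\ge e^{-\xi(u+b)}\big(I(u)-I(u+b)\big)$. It follows that $f(u+b)/f(u)\to0$, so $r_\ell\le\mu_\dagger e^{2\varepsilon}$. Let $\varepsilon\to0$. □

Propositions 2 and 3 prove Theorem 3.

## 3. Characterisation of the loss on a given sample

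### 3.1. Resonances are true exceptions

The next statement uses a rescaling of the kind by which (Ji et al., 2020) obtain a limit direction for polynomial tails.

**Proposition 4.** *Let $\xi$ be a resonance. Put $\psi(x)=(x^{-\xi}-1)/\xi$, or $\psi(x)=-\log x$ if $\xi=0$. Suppose that a loss satisfies, for some positive function $A$,*

$$\psi_t(x):=\frac{\ell(tx)-\ell(t)}{A(t)}\to\psi(x)\qquad\text{as }t\to\infty,\text{ for all }x>0.$$

*Then it is margin maximising on the sample.*

*Proof.* By (F2), with $t=t_\lambda$, we have $\sum_i\psi_t(z_i^T\beta_\lambda/t)\le\sum_i\psi_t(\mu_i)$. Let $\bar w$ be a limit point of $\beta_\lambda/t_\lambda$, so that $\|\bar w\|=\|w\|$.

The $\psi_t$ are non-increasing, so they converge locally uniformly on $(0,\infty)$, and the terms on the left are bounded below. Since $\psi(0+)=\infty$, all $z_i^T\bar w$ are positive. Passing to the limit, and using the convexity of $\psi$ and $\Psi(\xi)=0$,

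$$0\ge\sum_i\big[\psi(z_i^T\bar w)-\psi(\mu_i)\big]\ge-\sum_i\mu_i^{-1-\xi}z_i^T(\bar w-w)=(1-g^T\bar w)\sum_i\mu_i^{-\xi}.$$

Thus $g^T\bar w\ge1$, and $\bar w=w$ by (F1). □

### 3.2. Resonances are rare

Let $\mu_{(2)}$ be the second smallest of $\mu_1,\dots,\mu_n$, counted with multiplicity. It equals $1$ exactly when there are at least two support vectors.

**Proposition 5.** *Let $n\ge2$ and $d\ge3$. Lebesgue-almost every separable sample $(z_1,\dots,z_n)\in\mathbb R^{nd}$ has no resonance and satisfies $\mu_\dagger=\mu_{(2)}$.*

*Proof.* Let $S$ index the support vectors. The optimality conditions for $w$ give $g=\sum_{i\in S}\alpha_iz_i$ with $\alpha_i\ge0$. Taking the inner product with $w$ shows that $\sum_{i\in S}\alpha_i=1$, so

$$\sum_{i\in S}\alpha_iv_i=0. \tag{7}$$

Fix $S$, an index $i_0\in S$ with $\alpha_{i_0}>0$, and the sign pattern of $w$, zeros included. There are finitely many such choices, and $g$ is a smooth function of $w$ on each sign pattern. Solving (7) for $v_{i_0}$, the sample $z_i=\mu_ig+v_i$ becomes a smooth function of:

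- $w$, which has at most $d$ parameters;
- $\mu_j$ for $j\notin S$ and $\alpha_i/\alpha_{i_0}$ for $i\in S\setminus\{i_0\}$, which together are $n-1$ parameters;
- $v_i\in w^\perp$ for $i\ne i_0$, which are $(n-1)(d-1)$ parameters.

The total is at most $nd$. Each of the following events lowers it.

1. Level $1$ is balanced and $|S|\ge2$. We may take equal $\alpha_i$ in (7), which removes $|S|-1$ parameters.
2. A level above $1$ is balanced. Once its index set is fixed, one $v_j$ with $j\notin S$ is determined by the others, which removes $d-1$ parameters.
3. There is a resonance $\xi$ and some $j\notin S$. Then $\Psi(\xi)=0$ determines $v_j$ from $\xi$ and the other parameters, a net removal of $d-2\ge1$ parameters.

Each event is therefore covered by finitely many smooth images of manifolds of dimension below $nd$, and is null. If $S$ contains every index, a resonance means that level $1$ is balanced, which is event 1.

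Outside these events there is no resonance and no balanced level above $1$. By (7), level $1$ is then balanced exactly when $|S|=1$. Hence $\mu_\dagger=\mu_{(2)}$. □

### 3.3. The main theorem

**Theorem 4.** *Fix $1<p<\infty$.*

**(a)** *On a sample without resonance, a convex loss is margin maximising if and only if $r_\ell\le\mu_\dagger$.*

**(b)** *On a sample with a resonance, some convex $C^1$ loss with $r_\ell=\infty$ is margin maximising. The equivalence in (a) thus fails, unless $\mu_\dagger=\infty$, in which case every convex loss is margin maximising.*

**(c)** *Let $n\ge2$ and $d\ge3$. Outside one null set of samples, the following holds for all convex losses at once:*

$$\frac{\beta_\lambda}{\|\beta_\lambda\|}\to\beta_*\quad\Longleftrightarrow\quad\lim_{t\to\infty}\frac{\ell(rt)}{\ell(t)}=0\ \text{ for every } r>\mu_{(2)} .$$

*Proof.* Part (a) is Theorems 2 and 3, and (c) follows from (a) and Proposition 5.

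For (b), let $\xi$ be a resonance. For $t\ge e$, take $\ell(t)=t^{-\xi}$ if $\xi>0$, and $\ell(t)=1/\log t$ if $\xi=0$. Extend $\ell$ to the left by its tangent line. This loss is convex and $C^1$, with $r_\ell=\infty$. Proposition 4 applies with $A(t)=\xi t^{-\xi}$ or $A(t)=1/\log^2t$ respectively. The case $\mu_\dagger=\infty$ is Theorem 2. □

This gives the exact range of validity of the single-sample converse in (Buet-Golfouse, 2021).

**Corollary 1.** *On a given sample, every margin maximising convex $C^1$ loss satisfies (1) if and only if $\mu_\dagger=1$ and there is no resonance.*

*Proof.* Theorem 4(a) gives the "if" part. If there is a resonance, use Theorem 4(b). If $\mu_\dagger>1$, apply Theorem 2 to the loss of Section 1.2 with $1<c\le\mu_\dagger$. □

**Remark 1.** Let $p=2$, $\|z_i\|\le1$, and let $\ell$ be convex with an $L$-Lipschitz derivative. Run gradient descent on $R$ from $\beta_0$, with a constant step at most $\min\{1/L,\,1/(2R(\beta_0))\}$. By Theorem 5 of (Ji et al., 2020), the iterates converge in direction if and only if the norm-constrained minimisers do, and the limits agree. Those minimisers are unique, and by (F2) and (F4) they are the $\beta_\lambda$ for large radii. So the criteria of Theorem 4 also decide whether gradient descent reaches $\beta_*$.

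## 4. Losses that are not convex

### 4.1. The constrained estimator

**Theorem 5.** *For a given sample, the following are equivalent.*

1. *$\mu_\dagger=1$ and there is no resonance.*
2. *For every loss, (1) holds if and only if some choice of minimisers of $R$ over $\{\|\beta\|\le t\|w\|\}$ converges in direction to $\beta_*$ as $t\to\infty$.*

*Proof.* Assume statement 1. Condition (1) gives convergence by the argument after Theorem 1.

Conversely, suppose that the minimisers converge in direction. Their risk tends to $0$, so their margins are eventually positive. Scaling them up to norm $t\|w\|$ then does not increase the risk. This gives (H), and Theorem 3 yields $r_\ell=1$.

If statement 1 fails, the convex losses in the proof of Corollary 1 contradict statement 2, by (F2) and (F4). □

### 4.2. The penalised estimator

For a non-convex loss, $t_\lambda$ may jump over whole ranges of norms, so margin maximisation need not imply (H). When all points are support vectors, we can say when this matters. For $m\in\mathbb R^n$ define

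$$G(m)=\|w\|^{-p}\min\{\|\beta\|^p:\ z_i^T\beta\ge m_i\text{ for all }i\}.$$

This function is finite and convex, hence continuous, and it is positively homogeneous of degree $p$. For $\rho\in[0,1)$ put

$$\Delta(\rho)=\min_{J}\Big[G(\mathbf 1_J+\rho\mathbf 1_{J^c})-\frac{|J|}n-\Big(1-\frac{|J|}n\Big)\rho^p\Big],$$

where $J$ ranges over the non-empty proper subsets of $\{1,\dots,n\}$. A negative value means that some group of points can have its margins raised from $\rho$ to $1$ for less than its proportional share of the penalty.

**Theorem 6.** *Suppose that all $\mu_i=1$ and $\sum_iv_i\ne0$.*

**(a)** *If $\Delta(\rho)<0$ for all $\rho\in[0,1)$, then an arbitrary loss is margin maximising on the sample if and only if it satisfies (1).*

**(b)** *If $\Delta(\rho)>0$ for some $\rho\in[0,1)$, then there is a loss violating (1) such that, for small $\lambda$, every minimiser of (2) is a positive multiple of $\beta_*$.*

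*Proof.* Write $\kappa=\lambda\|w\|^p$, so that the penalty at $\beta_\lambda$ is $\kappa t_\lambda^p$.

(a) Sufficiency is Theorem 1. Let $\ell$ be margin maximising. Here $\mu_\dagger=1$ and $\Psi$ is a non-zero constant, so by Theorem 3 it is enough to prove (H). By (F2), (H) holds if, for every $r>1$, all intervals $(\tau,r\tau)$ with $\tau$ large contain some $t_\lambda$.

Suppose that this fails for some $r$ along a sequence $\tau\to\infty$. The monotone function $t_\lambda$ jumps across each of these intervals, at values of $\lambda$ that tend to $0$ by (F2). Choosing parameters on either side of the jumps gives sequences $\lambda>\lambda'\to0$ with $\lambda'/\lambda\to1$. After passing to a subsequence, $t=t_\lambda$ and $t'=t_{\lambda'}$ satisfy $t/t'\to\rho\in[0,1)$.

Let $E,E'$ be the risks of $\beta_\lambda,\beta_{\lambda'}$, and let $u,u'$ be their largest margins. Then $\ell(u)\le E$ and $\ell(u')\le E'$. Since all $\mu_i=1$, we also have $u/t\to1$ and $u'/t'\to1$. Optimality at $\lambda'$ gives

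$$E-E'\ge\frac{\lambda'}{\lambda}\,\kappa\,(t'^p-t^p).$$

Fix $J$ and put $\alpha=|J|/n$. At $\lambda$, compare $\beta_\lambda$ with the least-norm vector whose margins are at least $u'$ on $J$ and at least $u$ elsewhere:

$$E+\kappa t^p\le(1-\alpha)E+\alpha E'+\kappa\,G(u'\mathbf 1_J+u\mathbf 1_{J^c}).$$

The two inequalities together give

$$t^p+\alpha\frac{\lambda'}{\lambda}(t'^p-t^p)\le G(u'\mathbf 1_J+u\mathbf 1_{J^c}).$$

Divide by $t'^p$ and pass to the limit. As $J$ is arbitrary, we obtain $\Delta(\rho)\ge0$, a contradiction.

(b) By continuity we may take $\rho>0$. Let $c=1/\rho$. Define $\ell=1$ on $(-\infty,c)$, and $\ell=\ell_k:=e^{-k^2}$ on $[c^k,c^{k+1})$ for $k\ge1$. This loss violates (1). The objective at $c^kw$ is $O_k=\ell_k+\kappa c^{kp}$.

Let $\beta$ be a minimiser whose smallest margin lies in $[c^k,c^{k+1})$. By (F3), $k\to\infty$ as $\lambda\to0$. Put $J=\{i:z_i^T\beta\ge c^{k+1}\}$ and $\alpha=|J|/n<1$. If $J\neq\emptyset$, the objective at $\beta$ is at least

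$$(1-\alpha)\ell_k+\kappa c^{(k+1)p}\,G(\mathbf 1_J+\rho\mathbf 1_{J^c})\ \ge\ (1-\alpha)O_k+\alpha O_{k+1}-\ell_{k+1}+\Delta(\rho)\,\kappa c^{(k+1)p}.$$

Optimality forces $\Delta(\rho)\kappa c^{(k+1)p}\le\ell_{k+1}$. For large $k$ this gives

$$O_{k+1}\le\big(1+1/\Delta(\rho)\big)\ell_{k+1}<\ell_k/n\le R(\beta),$$

a contradiction. So $J=\emptyset$ and $R(\beta)=\ell_k=R(c^kw)$. All margins of $\beta$ are at least $c^k$, so optimality and the uniqueness of $w$ give $\beta=c^kw$. □

## 5. Probabilistic interpretation and examples

### 5.1. Latent errors

In the latent variable model, $\ell=-\log F$, where $F$ is the distribution function of a symmetric, continuous, unbounded error $\epsilon$. Then $\ell(t)\sim\mathbb P(\epsilon>t)$ as $t\to\infty$. So $\xi_\ell$ is the supremum of the orders of the finite moments of $|\epsilon|$.

By Theorem 5 and Proposition 5, the following holds on almost every sample with $d\ge3$ and at least two support vectors. The norm-constrained maximum likelihood estimator converges in direction to $\beta_*$ if and only if

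$$\mathbb P(\epsilon>rt\mid\epsilon>t)\to0\qquad\text{for every }r>1.$$

Dropping convexity is essential here. If $\ell$ is convex, then $1-F(t)=F(-t)$ is log-concave, and (1) holds automatically.

### 5.2. Some examples

We take $p=2$ throughout.

*A fat tail that maximises the margin.* Let $z_1=(1,1)$, $z_2=(1,-2)$ and $z_3=(2,4)$. Then $w=(1,0)=\frac23z_1+\frac13z_2$, the relative margins are $1,1,2$, and $\Psi(\xi)=(0,\,2^{1-\xi}-1)$. So $\xi=1$ is a resonance. By Proposition 4, every loss with $\ell(t)\sim C/t$ is margin maximising on this sample, including the loss of the Cauchy model. The sign change of $\Psi$ survives small perturbations of the points within the plane, so the assumption $d\ge3$ cannot be dropped from Theorem 4(c).

*Samples that test every loss.* Suppose that the Gram matrix $\Gamma$ of the $z_i$ is invertible. Put $H=\Gamma^{-1}/(\mathbf 1^T\Gamma^{-1}\mathbf 1)$, and suppose that $\pi=H\mathbf 1$ has positive entries. Then all points are support vectors, $G(m)\le m^THm$, and $\sum_iv_i=\sum_i(1-n\pi_i)z_i$. If some $i$ has $\pi_i<1/n$ and $H_{ii}<1/n$, the choice $J=\{i\}$ gives

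$$\Delta(\rho)\le2\rho(1-\rho)\big(\pi_i-\tfrac1n\big)+(1-\rho)^2\big(H_{ii}-\tfrac1n\big)<0 .$$

Theorem 6(a) thus applies on an open set of samples. This set contains every orthogonal sample whose lengths are not all equal.

*A sample that tests convex losses only.* Let $z_1=(1,\frac13)$ and $z_2=(1,-\frac23)$. Then $w=(1,0)$, $\mu_\dagger=1$ and there is no resonance, so every convex margin maximising loss satisfies (1). However, $G(\mathbf 1_{\{i\}})\ge\|z_i\|^{-2}\ge\frac9{13}$ for both $i$, so $\Delta(0)>0$. By Theorem 6(b), some non-convex loss violating (1) is margin maximising.

## 6. Conclusion

On almost every separable sample in dimension at least three, a convex loss maximises the margin exactly when $r_\ell$ is at most the ratio of the two smallest margins. With two or more support vectors this is the condition of (Rosset et al., 2003). Convergence on one such sample therefore implies convergence on all separable samples.

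Some cases remain open. We have not classified the losses whose moment index equals a resonance of the sample. The $L^1$ penalty is outside our setting. For non-convex losses, we have analysed the jumps of the penalised path only when every point is a support vector, and we have left aside the borderline case $\max_\rho\Delta(\rho)=0$.
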